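\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{tcolorbox}
\usepackage[margin=0.9in]{geometry}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Prob}[1]{\mathbf{Pr}\left[#1\right]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Poi}{\operatorname{Poisson}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\whp}{\textit{whp}}
\newcommand{\spara}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{Joint Alignment Under General Noise:\\ From One Item to All Items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many noisy pairwise differences are needed to recover $n$ labels from an abelian group of order $k$, when no pair may be queried twice. The errors are i.i.d.\ with an arbitrary known law. The group and the law may depend on $n$, subject to $\log k=o(\sqrt n)$. Suppose that a Poisson number of comparisons with \emph{known} items, of mean $N$, identifies one label with high probability. We prove that $(1+\epsilon)nN$ random queries among \emph{unknown} items then identify all but $o(n)$ labels up to a common offset, provided that this many pairs exist. For every noise law, the one-item problem therefore determines the number of random queries needed for almost exact recovery within a factor of two. We prove the same for exact recovery, where both ends of the range are attained, and we obtain sharp thresholds for several noise families. The results concern query complexity: our decoders are not computationally efficient.
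\end{abstract}

\section{Introduction}
\label{sec:intro}

In joint alignment, each of $n$ items carries a hidden label, and only noisy differences of labels can be observed. The labels may be orientations of images, or the factions in a signed network \cite{CC,MT}. Mitzenmacher and Tsourakakis \cite{MT} showed that $n^{1+o(1)}$ random queries suffice when the number $k$ of labels is constant and the errors are $\pm1$. They outlined an extension to general error laws, and asked about approximate recovery and adaptivity. We treat general error laws and let $k$ grow, even much faster than any power of $n$.

\spara{Model.} Let $V=\{0,\ldots,n-1\}$, let $\Gamma$ be an abelian group of order $k\ge2$, such as $\mathbb{Z}_k$, and let $g:V\to\Gamma$ be unknown. The answer to a query $(v,u)$ is
\begin{equation}\label{eq:model}
g(v)-g(u)+\eta,\qquad \eta\sim q,
\end{equation}
with independent errors for different pairs. Each pair can be queried once. The law $q$ is known, and is not invariant under any nonzero shift, since otherwise $g$ is not identifiable. Both $\Gamma$ and $q$ may depend on $n$.

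By \emph{$m$ random queries} we mean that each pair is queried independently with probability $p=m/\binom n2$, in a uniformly random direction. This always presupposes $m\le\binom n2$. \emph{Exact recovery} means that for every $g$, with probability tending to $1$ (\whp), the output equals $g$ up to a common offset. \emph{Almost exact recovery} allows $o(n)$ wrong labels.

Our benchmark is the much simpler task in which every label but one is known. A \emph{sample} of $\theta\in\Gamma$ is a pair $(s,\theta+s\eta)$, where $s$ is a uniform sign and $\eta\sim q$. This is what one comparison with a known item reveals. Let $\err(N)$ be the least error probability for estimating a uniform $\theta$ from $\Poi(N)$ independent samples, and let
\[
N_\delta=\min\{N:\err(N)\le\delta\}.
\]
Given a supply of known items, we could label $n$ new items with about $nN_\delta$ queries, at error rate $\delta$. Joint alignment offers no known items, and a random query graph has no obvious place from which to start decoding.

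\begin{tcolorbox}
\begin{problem}
For a general noise law in Equation~\eqref{eq:model}, how many more queries does it take to align $n$ unknown items with each other than to align each of them with known items?
\end{problem}
\end{tcolorbox}

\noindent Our main result is that, to first order and for $\log k=o(\sqrt n)$, it takes no more.

\begin{theorem}\label{thm:almost}
Let $\log k=o(\sqrt n)$, fix $\epsilon\in(0,1)$, and let $N$ depend on $n$.
\begin{enumerate}
\item[(a)] If $\err(N)\to0$, then $m\ge(1+\epsilon)nN$ random queries allow almost exact recovery.
\item[(b)] If $m\le(1-\epsilon)nN/2$ random queries allow almost exact recovery, then $\err(N)\to0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:exact}
Let $\log k=o(\sqrt n)$, fix $\epsilon\in(0,1)$, and suppose that $\err(N)\to0$. Exact recovery is possible from
\[
m\ge(1+\epsilon)\,n\max\{N,\ N_{1/n}/2\}
\]
random queries. With $m\le(1-\epsilon)nN_{1/n}/2$ random queries, every algorithm recovers a uniform $g$ up to an offset with probability $o(1)$.
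\end{theorem}

The theorems need no symmetry, smoothness or lower bound on $q$, and they cover all densities up to the complete graph. Taking $N=N_{1/n}$ places the threshold for exact recovery between $nN_{1/n}/2$ and $nN_{1/n}$. Often they give the constant as well. Write $\mathcal I=\log k-H(q)$, where $H$ is entropy.

\begin{corollary}\label{cor:sharp}
Let $\log k=o(\sqrt n)$, fix $\epsilon\in(0,1)$, and put $m^*=n\max\{N_{1/n}/2,\ (\log k)/\mathcal I\}$. In each case below, exact recovery is possible from $m\ge(1+\epsilon)m^*$ random queries and impossible from $m\le(1-\epsilon)m^*$.
\begin{enumerate}
\item[(i)] The law $q$ is arbitrary and $k=o(n^{1/4})$.
\item[(ii)] The law $q$ takes one value at $0$ and one smaller value everywhere else.
\item[(iii)] The law $q$ is uniform on the nonzero squares modulo a prime $k\equiv3\pmod 4$.
\end{enumerate}
\end{corollary}

In case (i) the threshold is asymptotic to $nN_{1/n}/2$. In case (iii) with $\log k/\log n\to\infty$ it is asymptotic to $nN_{1/n}$. So neither end of the general range can be improved.

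For a fixed accuracy, random queries are within an absolute constant factor of every other strategy. Say that an algorithm \emph{approximately recovers} $g$ if, for every $g$, with probability at least $0.99$ it finds $99\%$ of the labels up to a common offset.

\begin{corollary}\label{cor:adaptive}
There is an absolute constant $C$ such that the following holds whenever $\log k\le\sqrt n/C$. Approximate recovery is possible from $m\ge CnN_{0.1}$ random queries. Every algorithm for it needs at least $nN_{0.1}/C$ queries, even if it is adaptive and may repeat queries with fresh errors.
\end{corollary}

Some bound on $k$ is necessary, although ours may be far from the best one.

\begin{proposition}\label{prop:counter}
There are abelian groups with $\log\log k=O(n^2\log n)$ and noise laws with $N_{1/n}=O(\log n)$ for which almost exact recovery is impossible even when all pairs are queried.
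\end{proposition}

\noindent{\bf Related work.} Abbe et al.\ \cite{ABBS} studied the threshold for $k=2$. For the noise in Corollary~\ref{cor:sharp}(ii), Chen and Cand\`es \cite{CC} and Larsen, Mitzenmacher and Tsourakakis \cite{LMT} gave efficient algorithms that use the optimal order of queries in their parameter ranges. The paper \cite{CC} also treats other laws under additional assumptions. Cifuentes and Li \cite{CL} recently analyzed a semidefinite relaxation for particular noise models.

The closest work is that of Chen, Suh and Goldsmith \cite{CSG}, who allow general channels and growing $k$. Their sufficient condition for exact recovery asks for degree of order $\log n+\log k$ divided by a minimum Hellinger divergence. It is tight up to constants when $k$ is at most polynomial in $n$, and they leave approximate recovery open. Such a condition can be far from the truth. If $q(0)=1/2$, the other values are equal, and $k\ge4$, then it asks for degree at least of order $\log k$, whereas $N_{0.1}=O(1)$ and $N_{1/n}=O(\log n)$.

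A one-vertex test is known to govern exact recovery in block models with a fixed number of communities \cite{AS,MNS}. There, a nearly correct labeling is available far below the threshold. For large $k$, finding that first labeling can be the bottleneck, and Theorem~\ref{thm:almost} addresses it. Coja-Oghlan et al.\ \cite{CKPZ} give variational formulas for sparse inference problems with a fixed alphabet, under a convexity hypothesis. The two terms in Theorem~\ref{thm:exact} have a noiseless analogue in the work of Peled and Peleg \cite{PP}, where the rigidity of a random graph is limited either by its minimum degree or by half its average degree.

\section{Theoretical Preliminaries}
\label{sec:prelim}

Logarithms are natural, and $I$ denotes mutual information. Adding $r(v)-r(u)$ to the answers, for a uniform $r:V\to\Gamma$, turns any $g$ into a uniform one. We therefore take $g$ uniform from now on.

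Events determined by independent random variables form a \emph{read-$r$ family} if each variable is used by at most $r$ of them.

\begin{theorem}[Finner \cite{Finner}; see also \cite{GLSS}]\label{thm:finner}
If $E_1,\ldots,E_T$ form a read-$r$ family, then $\Prob{\bigcap_iE_i}\le\prod_i\Prob{E_i}^{1/r}$.
\end{theorem}

The \emph{affinity} of two laws $P,P'$ is $\sum_x\sqrt{P(x)P'(x)}$. We use two standard facts. Under $P$, the event $P'(x)\ge P(x)$ has probability at most the affinity. Every test between $P$ and $P'$ has average error at least a quarter of the squared affinity. Put
\[
\Delta(t)=1-\sum_x\sqrt{q(x)q(x+t)},\qquad \Delta_*=\min_{t\ne0}\Delta(t).
\]
Since $2\Delta$ is a squared Euclidean distance, $\Delta(t+t')\le2\Delta(t)+2\Delta(t')$. The laws of $\Poi(N)$ samples of $\theta$ and of $\theta+t$ have affinity $e^{-N\Delta(t)}$. Hence
\begin{equation}\label{eq:hell}
\tfrac14e^{-2N\Delta_*}\le\err(N)\le ke^{-N\Delta_*}.
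\end{equation}

The \emph{majority rule} takes a collection of samples and returns the value whose likelihood exceeds the sum of all other likelihoods. If there is no such value, it returns nothing. It ignores the order of the samples and commutes with shifts. A \emph{slot of rate $p$} holds a sample with probability $p$ and is empty otherwise.

\begin{lemma}\label{lem:majority}
Take a sequence of independent slots of rate $p$, and let $j_0p\ge N$. For every $\theta$, with probability at least $1-6\err(N)$, the majority rule returns $\theta$ on the first $j$ slots simultaneously for all $j\ge j_0$.
\end{lemma}

\begin{proof}
By shift invariance we may take $\theta$ uniform. Let $\hat\theta$ be the best estimate from $j_0$ slots, with error probability $\delta$. A $\Poi(j_0)$ number of slots holds $\Poi(j_0p)$ samples, and is at most $j_0$ with probability at least $1/2$. Thus $\delta\le2\err(N)$. The conditional probability that $\theta\ne\hat\theta$, given $j\ge j_0$ slots, is a martingale of mean $\delta$. It ever reaches $1/2$ with probability at most $2\delta$. If it does not, and $\hat\theta=\theta$, then the rule is correct for every $j\ge j_0$.
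\end{proof}

\begin{lemma}\label{lem:boost}
For every $\epsilon>0$ there are $c,C>0$, depending only on $\epsilon$, with $\err((1+\epsilon)N)\le C\err(N)^{1+c}$.
\end{lemma}

\begin{proof}
Let $\delta=\err(N)$ and $T=\lceil2/\epsilon\rceil$. Take $T+2$ independent sets of $\Poi(N/T)$ samples. For $i\le T+1$, compute the maximum likelihood estimate from the first $T+1$ sets with the $i$-th left out, breaking ties uniformly. Given $\theta$, the $T+1$ error events have probability $\delta$ each and form a read-$T$ family. So all of them occur with probability at most $\delta^{1+1/T}$.

Use the last set to pick the most likely of these estimates. By \eqref{eq:hell}, a given wrong estimate is at least as likely as $\theta$ with probability at most $e^{-N\Delta_*/T}\le(4\delta)^{1/(2T)}$. The total error probability is at most $\delta^{1+1/T}+(T+1)\delta(4\delta)^{1/(2T)}$.
\end{proof}

\section{Proposed Method}
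\label{sec:proposed}

\spara{Proof strategy.} Set $\gamma=\epsilon/100$. We place each query independently in a first batch with probability $1-\gamma$, and otherwise in a second batch. The argument has four steps.

\begin{enumerate}
\item We show that replacing known partners by random unknown partners barely increases the joint entropy of the labels given the answers.
\item We assign each query of the first batch to one of its endpoints. We then find a \emph{core} of $n-o(n)$ items, each of which is determined by its own queries and the labels of its partners in the core.
\item We apply step 1 inside the core. This gives a list of $e^{o(n)}$ partial labelings, one of which is correct. The second batch selects from the list.
\item For exact recovery, we re-estimate each item by a rule that tolerates the remaining errors.
\end{enumerate}

\noindent Steps 1 to 3 are summarized in Algorithm~\ref{alg:main}.

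\spara{Key differences with prior work.} The analysis in \cite{MT} votes over paths, and the one in \cite{CSG} takes a union bound over wrong labelings. We instead compare two experiments, and never need to know why the one-item problem is solvable. Changing one edge at a time is the method of combinatorial interpolation \cite{BGT,AM}. Revealing a few random labels to remove correlations is the pinning technique \cite{Mon,RT,CKPZ}. The new points are the interpolation between known and unknown partners, which needs no convexity, and its use inside a core. The core is needed because even a fraction $\delta=o(1)$ of undetermined items can carry entropy $\delta n\log k\gg n$.

\begin{algorithm}[t]
\caption{\label{alg:main} Almost exact joint alignment}
\begin{algorithmic}
\STATE Make $m$ random queries and split them into two batches.
\STATE From the first batch, compute the posterior law of the core $K$ together with its labels $g|_K$.
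\STATE Let $\mathcal L$ be the list of its likely values (Lemma~\ref{lem:list}).
\STATE Compare every two members of $\mathcal L$ by the likelihood of the second batch on their common domain.
\STATE Output a member that beats all members far from it (Lemma~\ref{lem:select}), completed arbitrarily.
\end{algorithmic}
\end{algorithm}

\spara{Replacing known partners.} In the next lemma, $A_j$ stands for the result of a comparison with a known item, and $Y_j$ for the same comparison made with the unknown item $U_j$.

\begin{lemma}\label{lem:replace}
Let $X=(X_v)_{v\in K}$ and $A=(A_1,\ldots,A_J)$ have entries in $\Gamma$ and any joint law. Let $U=(U_1,\ldots,U_J)\in K^J$ be independent of $(X,A)$, with $\Prob{U_j=u\mid U_{<j}}\le\beta/|K|$ for all $j$ and $u$. Put $Y_j=A_j-X_{U_j}$. For every integer $b\ge1$,
\[
H(X\mid U,Y)\le H(X\mid A)+b\log k+\frac\beta b\Big(H(A)-\sum_jH(A_j\mid X,A_{\ne j})\Big).
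\]
\end{lemma}

\begin{proof}
Let $R_1,\ldots,R_b$ be uniform in $K$, independent of each other and of everything else. Define
\[
\Pi_t=(R_i,X_{R_i})_{i\le t},\qquad O_j=(U_{<j},Y_{<j},A_{>j}).
\]
Fix $j$ and $0\le t<b$, and write $O=(O_j,\Pi_t)$. Given $O$, the item $U_j$ is independent of $(X,A)$. Given $X$ and $U_j$, the variables $A_j$ and $Y_j$ determine each other. So $H(X,Y_j\mid O,U_j)=H(X,A_j\mid O)$, and
\begin{align*}
H(X\mid O,U_j,Y_j)-H(X\mid O,A_j)
&=H(A_j\mid O)-H(Y_j\mid O,U_j)\\
&\le H(A_j\mid O)-H(Y_j\mid O,U_j,X_{U_j})\\
&=I(A_j;X_{U_j}\mid O,U_j)\\
&\le\beta\,I(A_j;X_{R_{t+1}}\mid O,R_{t+1})\\
&=\beta\big(H(A_j\mid O_j,\Pi_t)-H(A_j\mid O_j,\Pi_{t+1})\big).
\end{align*}
The second inequality uses the bound on the conditional law of $U_j$ and the nonnegativity of mutual information.

Sum over $j$. The left side telescopes to $H(X\mid U,Y,\Pi_t)-H(X\mid A,\Pi_t)$, which is at least $H(X\mid U,Y)-b\log k-H(X\mid A)$. Now average over $t$. For each $j$, the right side telescopes to at most $\beta/b$ times
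\[
H(A_j\mid O_j)-H(A_j\mid O_j,X)\le H(A_j\mid A_{>j})-H(A_j\mid X,A_{\ne j}).
\]
Finally, $\sum_jH(A_j\mid A_{>j})=H(A)$.
\end{proof}

\spara{The core.} Through Lemma~\ref{lem:list} we assume that $n$ is large and that
\begin{equation}\label{eq:cond}
\log k=o(\sqrt n),\qquad \err(N)\to0,\qquad (1-6\gamma)pn\ge2N.
\end{equation}
For a queried pair in either order $(v,u)$, let $s_{vu}=1$ if it was asked in this order, and $s_{vu}=-1$ otherwise. Multiplying the answer by $s_{vu}$ gives $y_{vu}=g(v)-g(u)+\xi_{vu}$, where $\xi_{vu}=s_{vu}\eta$. Thus $(s_{vu},y_{vu}+g(u))$ is a sample of $g(v)$, and $(s_{vu},\xi_{vu})$ is a sample of $0$.

Let $M=\lfloor(n-1)/2\rfloor$ and $C_v=\{v+1,\ldots,v+M\}\bmod n$. Mark each query of the first batch independently as \emph{inactive} with probability $\gamma$, and as \emph{active} otherwise. The marks are auxiliary hidden variables. For $u\in C_v$, the \emph{record} of $(v,u)$ consists of $s_{vu}$, $\xi_{vu}$ and the mark; it is empty if the pair is not in the first batch. These $M$ records form the \emph{star} of $v$. No pair belongs to two stars, so all records are i.i.d., and they are independent of $g$.

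Say that $v$ \emph{passes on} $S\subseteq V$ if the majority rule returns $0$ on its active samples $(s_{vu},\xi_{vu})$ with $u\in C_v\cap S$. Start with $S_0=V$. If some item of $S_j$ has failed on one of $S_0,\ldots,S_j$, delete the smallest such item to get $S_{j+1}$. Otherwise stop and let the \emph{core} be $K=S_j$. The core depends on the errors, so the decoder does not know it.

\begin{lemma}\label{lem:core}
Let $\rho=6\err(N)+n^{-1/4}$. Then $|V\setminus K|\le\rho n$ with probability at least $1-e^{-2\sqrt n}$.
\end{lemma}

\begin{proof}
First reveal only the multiset of records of each star. When an item $u$ is deleted, reveal the record of $(v,u)$ for every $v$ with $u\in C_v$. This is enough to run the process. After it stops, keep deleting items in increasing order. At each step, the record revealed in a star is a uniform draw from its remaining multiset, independently across stars. Hence the records, listed in the order revealed, form $n$ independent i.i.d.\ sequences.

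Call $v$ \emph{weak} if the majority rule fails to return $0$ on the active samples of some suffix of its sequence of length at least $M-\gamma n$. The records act as slots of rate $(1-\gamma)^2p$, and $(M-\gamma n)(1-\gamma)^2p\ge N$ by \eqref{eq:cond}. By Lemma~\ref{lem:majority}, items are weak independently with probability at most $6\err(N)$. Hoeffding's inequality shows that at most $\rho n$ items are weak, with the stated probability. Only weak items can fail on a set $S_j$ with $j\le\gamma n$. Since $\rho<\gamma$, the process then stops within $\rho n$ steps.
\end{proof}

Conditioning on membership in the core makes the errors within a star dependent. The next lemma bounds this dependence, and it is the reason for the hidden marks.

\begin{lemma}\label{lem:star}
Let $\xi=(\xi_1,\ldots,\xi_d)\in\Gamma^d$, with $d\le n$, have independent coordinates, marked as above. Let $E$ be a condition on the marks and the active coordinates that has probability $\omega>0$. Suppose that for each choice of marks and each $z\in\Gamma^d$, there is at most one $x\in\Gamma$ for which $z-x\one$ satisfies $E$. Let $\theta\in\Gamma$ be independent of $\xi$ and the marks. Conditionally on $E$,
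\[
H(\theta\mid\theta\one+\xi)\le\log\frac1\omega,
\qquad
H(\xi)-\sum_iH(\xi_i\mid\xi_{\ne i})\le1+\frac2{\gamma^2}\log\frac n\omega\,\log\frac1\omega .
\]
\end{lemma}

\begin{proof}
Let $P$ be the original law of $\xi$, and let $w(z)$ be the probability over the marks that $z$ satisfies $E$. The conditional law of $\xi$ is $Q=wP/\omega$. By concavity of $x\log(1/x)$,
\begin{equation}\label{eq:w}
\E_Q\log(1/w)\le\log(1/\omega).
\end{equation}
By hypothesis $\sum_xw(z-x\one)\le1$. Using these numbers as a guess for the law of $\theta$ given $\theta\one+\xi=z$, Gibbs' inequality and \eqref{eq:w} give the first claim.

Let $\bar w_i$ be the $P$-average of $w$ over coordinate $i$, and put $D_i=\E_Q\log(w/\bar w_i)$. Expanding the entropies gives
\[
H(\xi)-\sum_iH(\xi_i\mid\xi_{\ne i})=\sum_iD_i-\E_Q\log(w/\omega)\le\sum_iD_i .
\]
Let $w_i(z)$ be the probability that $z$ satisfies $E$, given that $i$ is inactive. It does not depend on $z_i$, and $\gamma w_i\le w$. Put $r_i=w_i/w$ and $c_i=w_i+\omega/n$. From $\log x\le x-1$ we get
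\[
\E_Q\log(c_i/\bar w_i)\le\E_Pc_i/\omega-1=1/n+\E_Q[r_i-1].
\]
Therefore
\[
D_i\le\frac1n+\E_Q\Big[r_i-1-\log\frac{c_i}w\Big]\le\frac1n+4\log\frac n\omega\ \E_Q(r_i-1)^2 .
\]
For the last step, note that $c_i/w\ge\max\{r_i,\omega/n\}$. So the bracket is at most $(r_i-1)^2$ if $r_i\ge1/2$, and at most $\log(n/\omega)$ otherwise.

It remains to bound $\sum_i(r_i-1)^2$, which we do as in \cite{IMR}. Given $\xi$ and $E$, the marks have relative entropy $\log(1/w)$ with respect to their product law, and $i$ is inactive with probability $\gamma r_i$. Relative entropy with respect to a product law is at least the sum of the relative entropies of the marginals. Pinsker's inequality then gives $2\gamma^2\sum_i(r_i-1)^2\le\log(1/w)$. Now apply \eqref{eq:w}.
\end{proof}

\begin{lemma}\label{lem:list}
From the first batch one can compute a list of $e^{o(n)}$ partial labelings, each defined on at least $(1-\rho)n$ items, that contains $g|_K$ \whp.
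\end{lemma}

\begin{proof}
We show that $(K,g|_K)$ has entropy $o(n)$ given the first batch.

\emph{The law inside the core.} Fix $\kappa\subseteq V$, and run the deletion process testing only the items outside $\kappa$. This run depends only on their stars. We have $K=\kappa$ if and only if the run ends at $\kappa$ and every $v\in\kappa$ passes on every set of the run.

Let $W$ consist of the records of all pairs not contained in $K$. For $v\in K$, list its nonempty records with $u\in K$ in uniformly random order, and let $U_{v,1},\ldots,U_{v,d_v}$ be their endpoints. Let $Z$ consist of $K$, $W$, the numbers $d_v$, and the signs in these lists. Every set of the run contains $K$, and the majority rule ignores order. So the tests do not depend on the $U_{v,i}$.

Consequently, given $Z$, the labeling $g$, the tuples $U_v$ and the error vectors $\xi_v$ are mutually independent. The tuple $U_v$ is a uniform sequence of distinct items of $C_v\cap K$. The vector $\xi_v$ and its marks have their product law, conditioned on the event $E_v$ that $v$ passes on every set of the run. This includes passing on $K$, so $E_v$ satisfies the hypothesis of Lemma~\ref{lem:star}. Let $\omega_v$ be its probability under the product law.

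\emph{The size of $\omega_v$.} Run the process testing every item except $v$, and let it end at $K'$. Let $\omega'$ be the probability that $v$ passes on every set of this run, given the other stars, the positions and signs of its own queries, and its own records with $u\notin K'$. It passes on all these sets exactly when $v\in K$, and in that case $\omega_v=\omega'$. Hence
\begin{equation}\label{eq:omega}
\E\Big[\one_{v\in K}\log\frac1{\omega_v}\Big]=\E\Big[\omega'\log\frac1{\omega'}\Big]\le\Prob{v\notin K},
\qquad
\E\Big[\one_{v\in K}\log^2\frac1{\omega_v}\Big]=\E\Big[\omega'\log^2\frac1{\omega'}\Big]\le1 .
\end{equation}

\emph{Replacement.} Each record is empty with probability at least $\gamma$. By the Chernoff bound and Lemma~\ref{lem:core}, with probability at least $1-e^{-\sqrt n}$ we have $|C_v\cap K|-d_v\ge\gamma n/4$ for all $v\in K$. The other values of $Z$ contribute at most $e^{-\sqrt n}n\log k=o(1)$ to the entropy.

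For such a value of $Z$, apply Lemma~\ref{lem:replace} with $X=g|_K$, $A_{v,i}=g(v)+\xi_{v,i}$, $\beta=4/\gamma$ and $b=\lceil\sqrt n\,\rceil$. The $Y_{v,i}$ are then actual answers. We have $H(X\mid A)\le\sum_vH(g(v)\mid A_v)$, and the last bracket in that lemma is at most
\[
n\log k+\sum_{v\in K}\Big(H(\xi_v)-\sum_iH(\xi_{v,i}\mid\xi_{v,\ne i})\Big).
\]
Bound both sums by Lemma~\ref{lem:star}, average over $Z$, and use \eqref{eq:omega}. Let $\mathcal D_K$ denote the positions, signs and answers of the queries inside $K$ that belong to stars. We obtain
\[
H(g|_K\mid K,W,\mathcal D_K)\le\E|V\setminus K|+O\big(\sqrt n\,(\log k+\log n)\big)=o(n).
\]

\emph{Removing $K$ and $W$.} Since $\E|V\setminus K|=o(n)$, we have $H(K)=o(n)$. For fixed $\kappa$, the records inside $\kappa$ are independent of the other records. After conditioning on $K=\kappa$, their joint law has relative entropy $\log(1/\Prob{K=\kappa})$ with respect to a product law. Their mutual information is at most this amount. As $g$ is independent of all records, $I(g,\mathcal D_K;W\mid K)\le H(K)$. It follows that
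\[
H(K,g|_K\mid\text{first batch})\le2H(K)+H(g|_K\mid K,W,\mathcal D_K)=o(n).
\]
By Markov's inequality there is $\ell=o(n)$ such that \whp\ the true pair $(K,g|_K)$ has posterior probability at least $e^{-\ell}$. List all pairs that have this much posterior probability and a domain of size at least $(1-\rho)n$.
\end{proof}

\spara{Selecting from the list.} We use a tournament of tests in the style of Le Cam and Birg\'e \cite{Birge}. For partial labelings $a,a'$ with difference $t=a-a'$, define
\[
\dist(a,a')=p\sum_{\{u,v\}}\Delta(t_u-t_v),
\]
where the sum runs over the pairs in their common domain.

\begin{lemma}\label{lem:select}
Let $\mathcal L$ be a list of at most $e^\ell$ partial labelings computed from the first batch, where $\ell=o(n)$ and each domain misses $o(n)$ items. Suppose that \whp\ it contains a restriction $a^*$ of $g$, where $a^*$ does not depend on the second batch. Then the second batch lets us choose $a\in\mathcal L$ with $\dist(a,a^*)=o(n)$ \whp.
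\end{lemma}

\begin{proof}
Call a pair \emph{free} if it is not in the first batch. Pairs are free independently with probability at least $\gamma$. So \whp\ any two items $u,v$ have at least $\gamma^2n/2$ items $x$ with both $ux$ and $xv$ free. At least $\gamma^2n/4$ of these lie in any given common domain. Average the inequality $\Delta(t_u-t_v)\le2\Delta(t_u-t_x)+2\Delta(t_x-t_v)$ over these $x$, and sum over $\{u,v\}$. Each free pair appears at most $2n$ times. Hence the free pairs contribute at least a $\gamma^2/16$ fraction of any distance between members of $\mathcal L$.

Say that $a$ \emph{beats} $a'$ if it gives strictly larger likelihood to the second-batch answers inside their common domain. Condition on $g$, the first batch and $a^*$. Each free pair lies in the second batch independently with probability at least $\gamma p$. By the affinity bound, $a^*$ fails to beat a given $a'$ with probability at most $\exp(-\gamma^3\dist(a^*,a')/16)$.

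Let $\Lambda=16\gamma^{-3}(\ell+\log n)$. By a union bound, \whp\ $a^*$ beats every member at distance more than $\Lambda$ from it. Output any member $a$ with this property. Two members cannot beat each other, so $\dist(a,a^*)\le\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:almost}]
(a) We have $pn\ge2(1+\epsilon)N$, so \eqref{eq:cond} holds. Lemmas~\ref{lem:list} and~\ref{lem:select} give $a$ with $\dist(a,g|_K)=o(n)$ \whp. By \eqref{eq:hell}, $N\Delta_*\to\infty$, so $p\Delta_*\ge1/n$ for large $n$. Thus $a-g$ takes different values on only $o(n^2)$ pairs of the common domain. It is therefore constant on $n-o(n)$ items.

(b) Given $n-1$ slots of rate $p$ for a uniform $\theta$, give the label $\theta$ to a random item $v$, draw the other labels ourselves, and simulate the oracle. Run the recovery algorithm, and correct its output at $v$ by the most common offset on the other items. This finds $\theta$ \whp. In particular the slots are \whp\ not all empty, so $pn\to\infty$. Since $N\ge(1+\epsilon)p(n-1)$, a $\Poi(N)$ number of samples is \whp\ enough to fill the slots. Hence $\err(N)\to0$.
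\end{proof}

\spara{Exact recovery.} When single answers are weak, even a small fraction of wrong partners may mislead the majority rule. We therefore need an estimate that is close to all of $g$ in $\dist$, and a rule that is robust in the same sense.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We begin with the upper bound. Here $pn\ge(1+\epsilon)N_{1/n}$, so $(1-10\gamma)pn\ge(1+\epsilon/2)N_{1/n}$. By Lemmas~\ref{lem:majority} and~\ref{lem:boost}, there is $c\in(0,1]$ such that for large $n$:
\begin{quote}
$(*)$ On slots that hold at least $(1-10\gamma)pn$ samples in expectation, the majority rule fails with probability at most $n^{-1-c}$.
\end{quote}
Cover $V$ by a bounded number of blocks of size at most $\gamma n$, each sharing an item with the next. It suffices to recover each block up to its own offset. Fix a block $B$ and let $V'=V\setminus B$.

\emph{Step 1: estimating the labels on $V'$.} Condition \eqref{eq:cond} holds for $V'$, so Lemma~\ref{lem:list} gives a list for $V'$. We extend its members to complete labelings.

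For $S\subseteq V'$ with $|S|\le\rho n$, call $v\in S$ \emph{correct for $S$} if the majority rule finds $g(v)$ from the true labels on $V'\setminus S$ and the first-batch answers between $v$ and $V'\setminus S$. For fixed $S$ these events are independent. By $(*)$, the probability that some such $S$ has fewer than $c|S|/4$ correct items is at most
\[
\sum_{j\ge1}n^j2^jn^{-(1+c)(1-c/4)j}=o(1).
\]
Now extend each member of the list in all possible ways by the following procedure. Choose at least a $c/4$ fraction of the unlabeled items, label them by the majority rule from the labeled ones, and repeat. The unlabeled set shrinks geometrically, so each member has at most $2^{4\rho n/c}$ extensions. The new list has size $e^{o(n)}$ and \whp\ contains $g|_{V'}$.

Lemma~\ref{lem:select} now gives \whp\ a labeling $\hat g=g+t$ of $V'$ with $\dist(\hat g,g|_{V'})=o(n)$. By averaging, there is $t^*\in\Gamma$ with
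\begin{equation}\label{eq:close}
p\sum_{u\in V'}\Delta(t_u-t^*)=o(1).
\end{equation}
Condition on $g$ and on such a $\hat g$. No query touching $B$ has been used so far.

\emph{Step 2: a robust rule.} Fix $v\in B$ and put $\theta=g(v)+t^*$. For $u\in V'$, let slot $u$ hold $(s_{vu},y_{vu}+\hat g(u))$ if the pair was queried. Split the slots into $L=\lceil\log n\rceil$ nearly equal groups, and let $h=\lfloor\alpha L\rfloor$. Here $\alpha\in(0,\gamma]$ is a constant so small that there are at most $n^{c/2}$ sets of at most $2h$ groups. The rule looks for a value $\theta'$ and a set $F$ of $h$ groups with the following property: for every set $F'$ of $h$ groups, the majority rule returns $\theta'$ on the slots outside $F\cup F'$. It outputs $\theta'$.

Call a vector of slots \emph{clean} if the majority rule returns $\theta$ after removing any set of at most $2h$ groups. Suppose the data differ from a clean vector in at most $h$ slots. Letting $F$ cover these slots shows that $\theta$ qualifies. Letting $F'$ cover them shows that no other value does.

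Let $P$ be the law of a slot of rate $p$ for $\theta$. By $(*)$, independent slots of law $P$ fail to be clean with probability at most $n^{-1-c/2}$. The actual slots are independent, and slot $u$ has the law $P_u$ of a slot for $g(v)+t_u$. The numbers
\[
\tau_u=\sum_x\big(\sqrt{P_u(x)}-\sqrt{P(x)}\big)^2=2p\Delta(t_u-t^*)
\]
have sum $o(1)$ by \eqref{eq:close}. Define $\mu_u=\sum_x(P_u(x)-2P(x))_+$ and $P'_u=\min(P_u,2P)+\mu_uP$. Since $x-2y\le2(\sqrt x-\sqrt y)^2$, we have $\mu_u\le2\tau_u$. We can couple the data with independent slots of laws $P'_u$ so that slot $u$ differs with probability at most $\mu_u$, independently over $u$. At least $h$ slots differ with probability at most $1/h!=o(1/n)$.

The density $f_u=P'_u/P$ is at most $3$, and $\E_P(f_u-1)^2\le6\tau_u$, because $|\min(x,2)-1|\le(1+\sqrt2)|\sqrt x-1|$. For fixed $r\ge2$, Taylor's theorem gives $\E_Pf_u^r\le1+O(\tau_u)$, so $\prod_u\E_Pf_u^r\le2$. By H\"older's inequality, the coupled slots fail to be clean with probability at most $2n^{-(1+c/2)(1-1/r)}$. This is $o(1/n)$ for a large constant $r$. A union bound shows that \whp\ every $v\in B$ receives the label $g(v)+t^*$.

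\emph{The lower bound.} Let $\delta$ be the least error probability from $n-1$ slots of rate $p$, and let $N'=(1-\epsilon/2)N_{1/n}$. Since $\err((1-\epsilon/4)N_{1/n})>1/n$, Lemma~\ref{lem:boost} gives $n\err(N')\to\infty$. Also $N'\ge(1+\epsilon/2)p(n-1)$. If $p\le\epsilon/4$, then $N'\ge-(n-1)\log(1-p)$, so $\Poi(N')$ stochastically dominates the number of filled slots. If $p>\epsilon/4$, it exceeds that number with probability $1-e^{-\Omega(n)}$. In both cases $n\delta\to\infty$.

Reveal $g(0)$, and give each pair of an item and a value an i.i.d.\ continuous weight. An optimal decoder maximizes the likelihood and breaks ties by total weight. If it succeeds, then each $g(v)$ with $v\ne0$ is the best value for $v$ when all other labels are kept true. Given $g$, these events have probability $1-\delta$ each and form a read-$2$ family. By Theorem~\ref{thm:finner}, the success probability is at most $(1-\delta)^{(n-1)/2}=o(1)$.
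\end{proof}

\spara{Consequences and a limitation.} It remains to prove the other statements of Section~\ref{sec:intro}.

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The answers carry at most $m\mathcal I$ information about $g$. So by Fano's inequality, exact recovery requires $m\mathcal I\ge(1-o(1))n\log k$. With Theorem~\ref{thm:exact}, this gives the lower bound. For the upper bound it suffices to show that $\err(N)\to0$ for $N=(1+\gamma)m^*/n$.

(i) The two sides of \eqref{eq:hell} give $\err(N_{1/n}/2)\le k(4/n)^{1/4}\to0$. In the remaining cases we may therefore pass to a subsequence and assume $k\to\infty$.

(ii) Let $a>b$ be the two values of $q$. The case $b=0$ is noiseless and immediate, so let $b>0$. The value $\theta$ occurs $\Poi(Na)$ times, and every other value occurs $\Poi(Nb)$ times. Choose a constant $\lambda\in(0,1)$ with $\lambda^2(1+\gamma)>1$, and put $x=b+\lambda(a-b)$. By \eqref{eq:hell},
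\[
N(a-b)^2/a\ge N(\sqrt a-\sqrt b)^2=N\Delta_*\to\infty .
\]
So by Chebyshev's inequality, $\theta$ occurs more than $Nx$ times \whp.

Let $\psi(y)=y\log(y/b)-y+b$. By the Chernoff bound, some other value occurs at least $Nx$ times with probability at most $ke^{-N\psi(x)}$. Since $\psi'$ is concave and $\psi(b)=\psi'(b)=0$, we have $\psi(x)\ge\lambda^2\psi(a)$. Moreover $\psi(a)=\mathcal I+kb-1-\log(kb)\ge\mathcal I$. The probability is therefore at most $k^{1-\lambda^2(1+\gamma)}\to0$.

(iii) There are $(k-1)/2$ nonzero squares, so $\mathcal I=(1+o(1))\log2$. They share $(k-3)/4$ elements with each of their nonzero shifts. So some wrong value is consistent with $j$ samples with probability at most $k2^{-j}$, and $\err(N)\to0$. If $\log k/\log n\to\infty$, the same bound gives $N_{1/n}\le(1+o(1))\log_2k$. In that case the threshold is at the upper end $nN_{1/n}$ of the general range.
\end{proof}

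\begin{proof}[Proof of Corollary~\ref{cor:adaptive}]
A vote among $T$ independent estimates gives $\err(TN_{0.1})\le e^{-\Omega(T)}$, with an absolute constant. If the upper bound failed for every $C$, we would get a sequence of failing instances with $n\to\infty$, $\log k=o(\sqrt n)$ and $\err(m/(2n))\to0$. This contradicts Theorem~\ref{thm:almost}(a).

For the lower bound, take an algorithm that makes at most $m$ queries, and give the label $\theta$ to a random item $v$ as in Theorem~\ref{thm:almost}(b). The corrected output at $v$ is wrong with probability at most $0.02$. By Markov's inequality, $v$ takes part in more than $100m/n$ queries with probability at most $0.02$. So $\lfloor100m/n\rfloor$ samples of each sign determine $\theta$ with error probability at most $0.04$. This forces $100m/n\ge1$. For a large absolute $C$, a set of $\Poi(Cm/n)$ samples contains that many of each sign with probability at least $0.95$. Hence $N_{0.1}\le Cm/n$.
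\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $\sigma$ range over the injective colorings of the $\binom n2$ pairs with $n^5$ colors. Let $\Gamma$ be the vector space over $\mathbb F_2$ with a basis vector $c_i$ for each color $i$, and a basis vector $e^\sigma_v$ for each $\sigma$ and $v$. Let $\Gamma_i$ be spanned by the vectors $e^\sigma_u+e^\sigma_v$ with $\sigma(uv)=i$. For each $\sigma$ there is at most one such vector, and different colors give different vectors. So $\Gamma_i\cap\Gamma_j=\{0\}$ for $i\ne j$. To draw an error, pick a uniform color $i$ and then a uniform element of $c_i+\Gamma_i$.

Take three samples with distinct colors. Coordinatewise majority gives the $c$-coordinates of $\theta$, and hence the colors. Then $\Gamma_i\cap\Gamma_j=\{0\}$ gives the rest of $\theta$. Thus $N_{1/n}=O(\log n)$.

When all pairs are queried, their colors \whp\ form an injective coloring $\sigma$. On this event, add $e^\sigma_v$ to each $g(v)$ and add $e^\sigma_u+e^\sigma_v$ to the error of each pair $uv$. This involution preserves probabilities and answers. The $e^\sigma_v$ are distinct, so for $n>3$ no output matches both labelings, up to offsets, on $2n/3$ items each. Every algorithm therefore fails with probability at least $1/2-o(1)$.
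\end{proof}

\spara{Non-abelian groups.} Theorems~\ref{thm:almost} and~\ref{thm:exact} also hold for any finite group with $\log k=o(\sqrt n)$, such as a group of permutations, if $q$ is invariant under conjugation. An answer is then $g(v)\eta\,g(u)^{-1}$, a sample is $(s,\theta\eta^s)$, and offsets multiply on the right. In the proofs, read $Y_j=A_jX_{U_j}^{-1}$, let the shifts in Lemma~\ref{lem:star} act on the left, write $\hat g(u)=g(u)t_u$, and replace $\Delta(t_u-t_v)$ by $\Delta(t_ut_v^{-1})$, where $\Delta(t)=1-\sum_x\sqrt{q(x)q(tx)}$. Beyond this notation, commutativity was used only to say that $t\eta$ and $\eta t$ have the same law, and conjugation invariance provides this.

\section{Conclusion}
\label{sec:concl}

For every known i.i.d.\ noise law and every abelian group with $\log k=o(\sqrt n)$, we have shown that the one-item problem determines the number of random queries needed for joint alignment within a factor of two. Three questions remain. The first is where the threshold lies within this factor, outside the cases of Corollary~\ref{cor:sharp}. The second is how large $k$ may be, since there is a wide gap between our hypothesis and Proposition~\ref{prop:counter}. The third is for which noise laws these query bounds can be met in polynomial time.

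\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem{ABBS} E.~Abbe, A.~S.~Bandeira, A.~Bracher, and A.~Singer. Decoding binary node labels from censored edge measurements: Phase transition and efficient recovery. \emph{IEEE Trans. Network Science and Engineering}, 2014.

\bibitem{AM} E.~Abbe and A.~Montanari. Conditional random fields, planted constraint satisfaction, and entropy concentration. \emph{Theory of Computing}, 2015.

\bibitem{AS} E.~Abbe and C.~Sandon. Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. In \emph{FOCS}, 2015.

\bibitem{BGT} M.~Bayati, D.~Gamarnik, and P.~Tetali. Combinatorial approach to the interpolation method and scaling limits in sparse random graphs. \emph{Annals of Probability}, 2013.

\bibitem{Birge} L.~Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 1983.

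\bibitem{CC} Y.~Chen and E.~J.~Cand\`es. The projected power method: An efficient algorithm for joint alignment from pairwise differences. \emph{Comm. Pure and Applied Mathematics}, 2018.

\bibitem{CSG} Y.~Chen, C.~Suh, and A.~J.~Goldsmith. Information recovery from pairwise measurements. \emph{IEEE Trans. Information Theory}, 2016. arXiv:1504.01369.

\bibitem{CL} D.~Cifuentes and Z.~Li. On the exactness of non-unique game SDP over finite groups. arXiv:2611.36591, 2026.

\bibitem{CKPZ} A.~Coja-Oghlan, F.~Krzakala, W.~Perkins, and L.~Zdeborov\'a. Information-theoretic thresholds from the cavity method. \emph{Advances in Mathematics}, 2018.

\bibitem{Finner} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Annals of Probability}, 1992.

\bibitem{GLSS} D.~Gavinsky, S.~Lovett, M.~Saks, and S.~Srinivasan. A tail bound for read-$k$ families of functions. \emph{Random Structures \& Algorithms}, 2015.

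\bibitem{IMR} R.~Impagliazzo, C.~Moore, and A.~Russell. An entropic proof of Chang's inequality. \emph{SIAM J. Discrete Mathematics}, 2014.

\bibitem{LMT} K.~G.~Larsen, M.~Mitzenmacher, and C.~E.~Tsourakakis. Optimal learning of joint alignments with a faulty oracle. arXiv:1909.09912, 2019.

\bibitem{MT} M.~Mitzenmacher and C.~E.~Tsourakakis. Joint alignment from pairwise differences with a noisy oracle. In \emph{WAW}, 2018. arXiv:2003.06076.

\bibitem{Mon} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecommunications}, 2008.

\bibitem{MNS} E.~Mossel, J.~Neeman, and A.~Sly. Consistency thresholds for the planted bisection model. In \emph{STOC}, 2015.

\bibitem{PP} Y.~Peled and N.~Peleg. On the rigidity of random graphs in high-dimensional spaces. arXiv preprint, 2024.

\bibitem{RT} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.

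\end{thebibliography}

\end{document}
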